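\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\title{Deletion--Contraction Algorithm for the Workflow Satisfiability Problem with User-Independent Constraints of Restricted Number and Scope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deletion--Contraction Algorithm for the Workflow Satisfiability Problem}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the workflow satisfiability problem (WSP), $k$ steps have to be given to authorised users so that all constraints hold. For user-independent constraints, the pattern backtracking algorithm of Karapetyan, Gagarin and Gutin takes time $O^*(B_k)$, where $B_k=k^{(1-o(1))k}$ is the $k$th Bell number. We lower the exponent for arbitrary user-independent constraints that can be checked in polynomial time, restricting only their number and the sizes of their scopes. Authorisations and regular constraints, such as separation-of-duty, are not restricted. With $m$ other constraints of at most $r$ steps each, we count the valid plans in time $O^*((\mathrm{e}r^2\sqrt{1+m/k})^k)$ and polynomial space. For $m=O(k^2)$ and $r=k^{o(1)}$, this is $O^*(B_k^{1/2+o(1)})$. With exponential space and recent hyperclique algorithms, the same method takes time $O^*(B_k^{1-\varepsilon})$ whenever $m\le k^a$ and $r\le k^{1/2-\delta}$, where $\varepsilon>0$ depends on the constants $a$ and $\delta>0$. Finally, using a recent algorithm for ring-valued constraint problems, we decide satisfiability in time $O^*(B_k^{o(1)})$ when the non-regular constraints have scopes of size $o(k)$ and of total size $O(k)$.
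\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{workflow satisfiability problem} (WSP) models the staffing of a business process under access control rules~\cite{WaLi}. An instance consists of a set $S$ of $k$ \emph{steps}, a set $U$ of $n$ \emph{users}, a list $A(u)\subseteq S$ of the steps that each user $u$ may perform, and a set of \emph{constraints}. A \emph{plan} is a function $\pi:S\to U$. Each constraint has a \emph{scope} $T\subseteq S$ and is satisfied or violated according to $\pi|_T$. A plan is \emph{authorised} if $\pi^{-1}(u)\subseteq A(u)$ for all $u$, and \emph{valid} if it also satisfies every constraint. The instance is \emph{satisfiable} if it has a valid plan. We make the usual assumptions that $k\le n$ and that a plan can be tested against a constraint in polynomial time.

As an illustration, take four steps and four users with $A(u_1)=\{s_1,s_2,s_3\}$, $A(u_2)=\{s_2,s_4\}$ and $A(u_3)=A(u_4)=\{s_4\}$. Require different users for $s_1$ and $s_2$, and at least three users in total. There are two valid plans: $u_1$ performs $s_1$ and $s_3$, $u_2$ performs $s_2$, and either $u_3$ or $u_4$ performs $s_4$.

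Wang and Li~\cite{WaLi} showed that the WSP is NP-hard, and W[1]-hard when parameterised by $k$. It becomes fixed-parameter tractable if all constraints are \emph{user-independent}, that is, invariant under permutations of the users~\cite{Cohen}. Among such constraints are the \emph{at-most} and \emph{at-least} constraints, which bound $|\pi(T)|$ from above and from below. Another subclass is formed by the \emph{regular} constraints. A regular constraint is given by a family $\mathcal{F}$ of subsets of $T$ with $\emptyset\in\mathcal{F}$, and it requires $\pi^{-1}(u)\cap T\in\mathcal{F}$ for every user $u$. We assume that it comes with a polynomial-time membership test for $\mathcal{F}$. Separation-of-duty, $\pi(s)\ne\pi(t)$, and binding-of-duty, $\pi(s)=\pi(t)$, are regular. Instances with only regular constraints can be solved in time $O^*(2^k)$~\cite{CGY}. Throughout, $O^*$ hides factors polynomial in the size of the instance, and logarithms are binary.

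For user-independent constraints in general, Karapetyan, Gagarin and Gutin~\cite{KGG} achieved time $O^*(B_k)$ and polynomial space, where the Bell number $B_k=k^{(1-o(1))k}$ counts the partitions of $S$. Later work made their method faster in practice and extended it to other constraints~\cite{KG,KPGG}, without lowering this bound. The Exponential Time Hypothesis (ETH) excludes time $O^*(k^{o(k)})$~\cite{Cohen}, and its strong version excludes $O^*(k^{ck})$ for $c<1$~\cite{GW}. Both hypotheses were refuted in preprints of 2026~\cite{Ant,OAI}; see also~\cite{Gaspers}. Nevertheless, an algorithm that can only test plans against constraints needs $B_k$ tests for a single constraint with scope $S$ (Proposition~\ref{prop:lower}). Some restriction on the scopes is therefore unavoidable if the constraints are to remain arbitrary.

In this paper we obtain smaller exponents for arbitrary user-independent constraints by restricting only their number and their scopes. We always allow any authorisations and any number of regular constraints. Suppose that there are $m$ other constraints, each on at most $r$ steps. Our main result, Theorem~\ref{th:main}, counts the valid plans in time
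\[
O^*\bigl((\mathrm{e}\,r^2\sqrt{1+m/k}\,)^k\bigr)
\]
and polynomial space. For $r=k^{o(1)}$, this has a smaller exponent than $B_k$ whenever $m\le k^{3-\Omega(1)}$, and it is essentially the square root of $B_k$ when $m$ is quadratic. The proof of this bound is self-contained. The second part of the theorem uses exponential space and fast hyperclique counting. It lowers the exponent for every fixed polynomial bound on $m$ and for scopes of up to $k^{1/2-\delta}$ steps, where $\delta>0$ is fixed. Theorem~\ref{th:wide} treats larger scopes with the help of an algorithm of Gaspers~\cite{Gaspers}. It decides satisfiability in time $O^*(k^{o(k)})$ if the scopes have size $o(k)$ and total size $O(k)$. All the algorithms are deterministic.

The method replaces each constraint by a polynomial of low degree. The polynomial is wrong only on plans that give equal users to several further pairs of steps, so the error can be corrected on instances with fewer steps. This combines deletion--contraction and Whitney's expansion of the chromatic polynomial~\cite{Whitney} with the accounting of Schuler's width reduction for SAT~\cite{Schuler}. The passage from low-degree polynomials to triangles and hypercliques follows Williams~\cite{Williams} and Lincoln, Vassilevska Williams and Williams~\cite{LVW}.

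\section{Patterns and the Pattern-Backtracking Algorithm}\label{sec:patterns}

The \emph{pattern} of a plan $\pi$ is the partition of $S$ whose \emph{blocks} are the non-empty sets $\pi^{-1}(u)$. A user-independent constraint depends only on the partition that the pattern induces on its scope. Since $k\le n$, every partition of $S$ is the pattern of some plan, and so it can be tested against a constraint in polynomial time.

The Pattern-Backtracking (PB) algorithm~\cite{KGG} searches through the patterns. By Theorem~1 of~\cite{KGG}, a pattern belongs to an authorised plan exactly when its blocks can be matched to distinct users authorised for them. Thus PB spends polynomial time on each of up to $B_k$ patterns.

Our algorithm counts the plans of many patterns at once, and we need two notions to describe it. A system of \emph{block tests} consists of polynomial-time computable functions $w_u:2^S\to\{0,1\}$, $u\in U$, with $w_u(\emptyset)=1$. A plan \emph{passes} the tests if $w_u(\pi^{-1}(u))=1$ for all $u$. The authorisations and all the regular constraints can be expressed by one such system.

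For distinct steps $s$ and $t$, let $x_{st}(\pi)$ be $1$ if $\pi(s)=\pi(t)$ and $0$ otherwise. An \emph{equality polynomial} is a polynomial $Q$ in the variables $x_{st}$ with integer coefficients. Its \emph{norm} $\|Q\|$ is the sum of the absolute values of its coefficients, so $|Q(\pi)|\le\|Q\|$ for every plan $\pi$.

\section{The Deletion--Contraction Algorithm}\label{sec:dc}

The \emph{Deletion--Contraction} (DC) algorithm has a fixed integer parameter $h\ge1$, on which the polynomials hidden by $O^*$ may depend. Section~\ref{sec:leaf} shows how to count plans according to the value of one equality polynomial of degree at most $h$. Section~\ref{sec:rec} reduces the WSP to that task.

\subsection{Counting Plans by the Value of a Polynomial}\label{sec:leaf}

Let $V$ be a set of $k'$ steps, $1\le k'\le k$, and identify $U$ with $\{1,\dots,n\}$. We are given block tests on $V$ and an equality polynomial $Q$ with $\|Q\|\le K$, where the integer $K$ is polynomially bounded. We wish to compute the Laurent polynomial
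\begin{equation}\label{eq:leaf}
\sum_{\pi:V\to U} z^{Q(\pi)}\prod_{u\in U}w_u(\pi^{-1}(u)).
\end{equation}
For linear $Q$ we use the set partitioning formula of Bj\"orklund, Husfeldt and Koivisto~\cite{BHK}.

\begin{lemma}\label{lem:linear}
If $Q$ has degree at most $1$, then \eqref{eq:leaf} can be computed in time $O^*(3^{k'})$ and polynomial space.
\end{lemma}
\begin{proof}
Write $Q=\alpha_0+\sum_{\{s,t\}}\alpha_{st}x_{st}$ and put
\begin{equation}\label{eq:weights}
f_u(X)=w_u(X)\,z^{\sum_{\{s,t\}\subseteq X}\alpha_{st}}.
\end{equation}
Then \eqref{eq:leaf} equals $z^{\alpha_0}\sum_\pi\prod_u f_u(\pi^{-1}(u))$. We claim that this is
\[
z^{\alpha_0}\sum_{Y\subseteq V}(-1)^{k'-|Y|}\,[y^{k'}]\prod_{u\in U}\ \sum_{X\subseteq Y}f_u(X)\,y^{|X|},
\]
where $[y^{k'}]$ extracts a coefficient. Indeed, consider a tuple $(X_u)_{u\in U}$ of sets of total size $k'$. The signs of the sets $Y\supseteq\bigcup_uX_u$ add up to $1$ if the union is $V$, and to $0$ otherwise. In the first case the sets $X_u$ are disjoint, so they describe a plan. The formula involves $3^{k'}$ pairs $X\subseteq Y$ and can be evaluated term by term.\qed
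\end{proof}

For higher degrees we split the steps into groups that use disjoint sets of users. Given $D\subseteq U$, call the maximal intervals of $U\setminus D$ the \emph{gaps} of $D$. A \emph{class} is a gap or a set $\{u\}$ with $u\in D$. A \emph{box} is specified by $D$ and a class $\kappa(s)$ for each $s\in V$. It consists of all plans with $\pi(s)\in\kappa(s)$ for every $s$.

\begin{lemma}\label{lem:boxes}
Let $b$ and $g$ be positive integers with $\lfloor k'/b\rfloor\le g$. The plans $V\to U$ can be partitioned into boxes in each of which $|D|\le g$ and every gap receives fewer than $b$ steps. There are at most $(n+1)^g(2g+1)^{k'}$ boxes, and they can be listed in time $O^*((n+1)^g(2g+1)^{k'})$.
\end{lemma}
\begin{proof}
Sort the $k'$ values of a plan $\pi$, keeping repetitions, and let $D(\pi)$ be the set of the values in positions $b,2b,\dots,\lfloor k'/b\rfloor b$. The \emph{box of $\pi$} is the box with $D=D(\pi)$ that contains $\pi$. The values in a gap occupy consecutive positions, none of them a multiple of $b$, so there are fewer than $b$ of them.

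Let $\pi'$ lie in the box of $\pi$. The classes are intervals, and each receives equally many steps under $\pi$ and $\pi'$. Hence, in every position, the sorted values of $\pi$ and $\pi'$ lie in the same class. In the positions $b,2b,\dots$ this class is a singleton, so $D(\pi')=D(\pi)$, and the two plans have the same box. Thus the boxes of plans form a partition.

To list it, go through the at most $(n+1)^g$ sets $D$ of size at most $g$ and the at most $(2g+1)^{k'}$ maps $\kappa$. Choose any plan $\pi$ in the resulting box, and keep the box if $D(\pi)=D$.\qed
\end{proof}

A \emph{clique} in an $h$-uniform hypergraph will mean a set of $h+1$ vertices all of whose $h$-subsets are edges. We use the following known result; see also~\cite{Chan,Fischer} for independent work.

\begin{theorem}[Alman, Li, Pant, Pratt and Williams~{\cite[Theorem 2]{ALPPW}}]\label{th:clique}
For every $h\ge2$ there is a constant $\tau_h$ with $h/(h+1)\le\tau_h<1$ such that the cliques of an $h$-uniform hypergraph with $M$ vertices can be counted in time $O(M^{(h+1)\tau_h})$.
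\end{theorem}

Triangles can be counted by matrix multiplication, whose exponent is at most $9/4$~\cite{Omega}, so we may take $\tau_2=0.7501$. By~\cite[Theorem 1.2]{BG}, we may take $\tau_3=0.9601$.

\begin{lemma}\label{lem:higher}
If $Q$ has degree at most $h$, where $h\ge2$, then \eqref{eq:leaf} can be computed in time $O^*\bigl(((4h+2)k^{\tau_h})^{k'}\bigr)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:boxes} with $b=\lfloor k'/(h+1)\rfloor+1$ and $g=h$, and fix one of the $O^*((2h+1)^{k'})$ boxes. The sets $\pi^{-1}(u)$, $u\in D$, are the same throughout the box, and we discard the box if one of them fails its test. Let $I_0,\dots,I_h$ be the gaps, with empty gaps added if necessary, and let $V_j$ be the set of steps sent to $I_j$. Since $|V_j|\le k'/(h+1)$, the set $V_j$ has at most $M=k^{k'/(h+1)}$ partitions.

For a partition $P_j$ of $V_j$, let $N_j(P_j)$ be the number of maps $V_j\to I_j$ that have pattern $P_j$ and pass the tests of the users in $I_j$. We compute it in time $O^*(2^{k'})$ by scanning these users and recording, for each set of blocks, in how many ways it can be assigned to distinct users seen so far. The number $N_j(P_j)$ has $O(k\log n)$ bits.

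On the box, $x_{st}$ is constant unless $s$ and $t$ lie in the same set $V_j$, and in that case it is determined by $P_j$. A monomial of $Q$ has at most $h$ variables, so it is independent of at least one of $P_0,\dots,P_h$. Distributing the monomials accordingly, we write $Q=Q_0+\dots+Q_h$ on the box, where $Q_j$ does not depend on $P_j$ and $\|Q_j\|\le K$. The contribution of the box to \eqref{eq:leaf} is
\begin{equation}\label{eq:box}
\sum_{P_0,\dots,P_h}\ \prod_{j=0}^hN_j(P_j)\,z^{Q_j}.
\end{equation}

Choose integers $y_0,\dots,y_h\in[-K,K]$ and bit positions $i_0,\dots,i_h$; there are polynomially many choices. For each choice, form an $(h+1)$-partite $h$-uniform hypergraph. Its $j$th part consists of the partitions $P_j$ for which $2^{i_j}$ occurs in the binary expansion of $N_j(P_j)$. A set with one vertex from each part other than the $j$th is an edge if $Q_j=y_j$ on it. A clique has exactly one vertex in each part. Therefore \eqref{eq:box} is the sum, over all choices, of the number of cliques multiplied by $2^{i_0+\dots+i_h}z^{y_0+\dots+y_h}$.

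Each hypergraph is built in time $O^*(M^h)$, and its cliques are counted in time $O(M^{(h+1)\tau_h})=O(k^{\tau_hk'})$. Hence a box takes time $O^*(2^{k'}k^{\tau_hk'})$.\qed
\end{proof}

\subsection{The Recursive Algorithm}\label{sec:rec}

Let $c_1,\dots,c_m$ be user-independent constraints with scopes of size at most $r$, where $2\le r\le k$. Let $v_i(\pi)$ be $1$ if $\pi$ violates $c_i$ and $0$ otherwise.

A \emph{condition set} $E$ is a set of conditions of the forms $\pi(s)=\pi(t)$ and $\pi(s)\ne\pi(t)$. Its equalities define a graph on $S$, and $F(E)$ denotes the partition of $S$ into the components of this graph. A plan \emph{respects} a partition $F$ if it is constant on each block of $F$. In particular, every plan satisfying $E$ respects $F(E)$.

Suppose that a scope $T$ meets $p$ blocks of $F$. The \emph{defect} on $T$ of a plan $\pi$ respecting $F$ is $p-|\pi(T)|$. The next lemma says that a constraint is a low-degree polynomial on the plans of small defect, and that the remaining plans fall into a few smaller instances.

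\begin{lemma}\label{lem:split}
Fix $h\ge0$. Given a partition $F$ of $S$ and a user-independent constraint $c$ with scope $T$, $|T|\le r$, we can compute the following in polynomial time.
\begin{enumerate}
\item[(a)] An equality polynomial $R$ of degree at most $h$ and norm $O(r^{2h})$. On every plan that respects $F$ and has defect at most $h$, its value is $1$ if the plan violates $c$ and $0$ otherwise.
\item[(b)] A family $\mathcal{E}$ of at most $r^{2h+2}/2$ condition sets. A plan respecting $F$ satisfies exactly one of them if its defect exceeds $h$, and none otherwise. Merging the blocks of $F$ along the equalities of any one of these sets reduces the number of blocks by exactly $h+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $t_1,\dots,t_p\in T$, one from each block of $F$ that meets $T$. Define the \emph{rank} of a partition as the number of its elements minus the number of its blocks. The defect of a plan is then the rank of the partition that it induces on $\{t_1,\dots,t_p\}$. For a partition $Y$ of an initial segment of $t_1,\dots,t_p$, let $J(Y)$ consist of the pairs that join the first element of each block to the other elements of that block. The size of $J(Y)$ is the rank of $Y$.

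(a) For a partition $X$ of $\{t_1,\dots,t_p\}$, let $\varphi(X)\in\{0,1\}$ indicate whether the plans that respect $F$ and induce $X$ violate $c$. This is well defined, since $F$ and $X$ determine the pattern on $T$. For $X$ of rank at most $h$, define integers $\psi(X)$ by induction on the rank so that
\begin{equation}\label{eq:moebius}
\varphi(X)=\sum_{Y\text{ refines }X}\psi(Y),
\end{equation}
where the sum includes $Y=X$. Put
\[
R=\sum_{Y}\psi(Y)\prod_{\{s,t\}\in J(Y)}x_{st},
\]
summing over the partitions $Y$ of $\{t_1,\dots,t_p\}$ of rank at most $h$. On a plan inducing $X$, the product for $Y$ is $1$ if $Y$ refines $X$ and $0$ otherwise. If $X$ has rank at most $h$, then so do all its refinements, and \eqref{eq:moebius} shows that $R$ takes the value $\varphi(X)$.

The set $J(Y)$ determines $Y$, so the sum has at most $(1+\binom r2)^h\le r^{2h}$ terms. A partition of rank at most $h$ has at most $2h$ elements outside its singleton blocks, and hence at most $B_{2h}$ refinements. By induction on the rank, $|\psi|$ is bounded in terms of $h$ alone.

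(b) Consider all pairs $(j,Y)$ in which $Y$ is a partition of $\{t_1,\dots,t_j\}$ of rank $h+1$ and $\{t_j\}$ is not a block of $Y$. For each pair, put into $\mathcal{E}$ the condition set stating that the plan induces exactly $Y$ on $\{t_1,\dots,t_j\}$.

Extending an initial segment by one element raises the rank of the induced partition by $0$ or $1$, and it raises it by $1$ exactly when the new element is not a singleton. So a plan satisfies the set for $(j,Y)$ if and only if $t_1,\dots,t_j$ is its shortest initial segment of rank $h+1$ and it induces $Y$ there. Such a segment exists if and only if the defect exceeds $h$.

The set $J(Y)$ determines both $j$ and $Y$, so $|\mathcal{E}|\le\binom r2^{h+1}\le r^{2h+2}/2$. Finally, $t_1,\dots,t_j$ lie in distinct blocks of $F$, so merging along $Y$ removes exactly $h+1$ blocks.\qed
\end{proof}

Let $\Omega$ be any set of plans. For a condition set $E$, an index $0\le i\le m$ and an equality polynomial $Q$, define
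\[
Z(E,i,Q)=\sum_{\substack{\pi\in\Omega\\ \pi\text{ satisfies }E}}z^{Q(\pi)+v_1(\pi)+\dots+v_i(\pi)}.
\]
The constant coefficient of $Z(E,m,0)$ is the number of plans in $\Omega$ that satisfy $E$ and all of $c_1,\dots,c_m$.

\begin{lemma}\label{lem:identity}
Let $i\ge1$, and let $R$ and $\mathcal{E}$ be given by Lemma~\ref{lem:split} for $F(E)$ and $c_i$. Then
\begin{align*}
Z(E,i,Q)={}&Z(E,i-1,Q+R)\\
&+\sum_{E'\in\mathcal{E}}\bigl(Z(E\cup E',i,Q)-Z(E\cup E',i-1,Q+R)\bigr).
\end{align*}
\end{lemma}
\begin{proof}
Only plans $\pi\in\Omega$ satisfying $E$ contribute to either side. If the defect of $\pi$ on the scope of $c_i$ is at most $h$, then on the right $\pi$ contributes only to the first term. This contribution equals the one on the left, because $R(\pi)=v_i(\pi)$. Otherwise $\pi$ satisfies exactly one $E'\in\mathcal{E}$. Its contributions to the two terms containing $R$ cancel, and its contribution to $Z(E\cup E',i,Q)$ equals the one on the left.\qed
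\end{proof}

Algorithm~\ref{alg:dc} evaluates this recurrence. We call the recursive call in line~\ref{line:del} a \emph{deletion} and those in line~\ref{line:con} \emph{contractions}.

\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\begin{algorithm}[tb]
\caption{$\mathrm{DC}(E,i,Q)$}\label{alg:dc}
\Input{Condition set $E$, index $i$, equality polynomial $Q$ of degree at most $h$}
\Output{$Z(E,i,Q)$}
\If{$i=0$}{\Return{$Z(E,0,Q)$, computed directly}\;}
Compute $R$ and $\mathcal{E}$ for $F(E)$ and $c_i$ by Lemma~\ref{lem:split}\;
$Z\gets\mathrm{DC}(E,i-1,Q+R)$\;\label{line:del}
\ForEach{$E'\in\mathcal{E}$}{
$Z\gets Z+\mathrm{DC}(E\cup E',i,Q)-\mathrm{DC}(E\cup E',i-1,Q+R)$\;\label{line:con}}
\Return{$Z$}\;
\end{algorithm}

At-most constraints need not be listed among $c_1,\dots,c_m$. We remove them beforehand by branching on a pair of steps to merge, as is done for equality constraints without authorisations in~\cite{JL}. The next lemma bounds the cost of both stages in terms of
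\[
\mu_h=r^2(1+m/k)^{1/(h+1)}.
\]

\begin{lemma}\label{lem:tree}
Let $\Lambda,\beta\ge1$. Suppose that $Z(E,0,Q)$ can be computed in time $O^*(\Lambda\beta^{|F(E)|})$ for every $E$ and every $Q$ of degree at most $h$ and norm $O(mr^{2h})$. Then the plans in $\Omega$ that satisfy $c_1,\dots,c_m$ and any given at-most constraints with scopes of size at most $r$ can be counted in time
\[
O^*\bigl(\Lambda\,(\mathrm{e}\max\{\mu_h,\beta\})^k\bigr).
\]
Apart from the computations of $Z(E,0,Q)$, the space used is polynomial.
\end{lemma}
\begin{proof}
Put $\gamma=\max\{\mu_h,\beta\}$, and first consider a call $\mathrm{DC}(E_0,m,0)$ with $|F(E_0)|=k_0$. Every recursive call decreases $i+|F(E)|$, so the recursion has depth at most $m+k$. By Lemma~\ref{lem:identity}, the call returns $Z(E_0,m,0)$. Each $Q$ that occurs is a sum of at most $m$ polynomials from Lemma~\ref{lem:split}(a), so it has the required degree and norm. Each returned value has polynomially many coefficients, all between $0$ and $n^k$. Thus the recursion needs polynomial space, and polynomial time at each internal node.

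A leaf of the recursion tree is determined by the list of contractions on the path to it. Suppose that there are $\ell$ of them. The partition at the leaf then has $k_0-(h+1)\ell$ blocks, and in particular $\ell<k$. The indices $i$ at which the contractions occur form a non-increasing sequence in $\{1,\dots,m\}$, and there are at most $\binom{m+\ell}{\ell}\le(m+k)^\ell/\ell!$ such sequences. A node makes at most $2|\mathcal{E}|\le r^{2h+2}$ contractions. So the number of leaves with $\ell$ contractions is at most
\[
\frac{(m+k)^\ell}{\ell!}\,r^{(2h+2)\ell}=\frac{k^\ell}{\ell!}\,\mu_h^{(h+1)\ell}.
\]
The number of internal nodes is at most $m+k$ times the number of leaves. Up to a polynomial factor, the call therefore takes time
\begin{equation}\label{eq:call}
\sum_{0\le\ell\le k_0/(h+1)}\frac{k^\ell}{\ell!}\,\mu_h^{(h+1)\ell}\,\Lambda\beta^{k_0-(h+1)\ell}\le\Lambda\,\mathrm{e}^k\gamma^{k_0}.
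\end{equation}

Now we deal with the at-most constraints. Start from $E=\emptyset$, and call $E$ \emph{final} if the pattern $F(E)$ satisfies all of them. In that case every plan satisfying $E$ does so too. If $E$ is not final, choose an at-most constraint violated by $F(E)$. A plan that satisfies both $E$ and this constraint has positive defect on its scope. We branch into the sets $E\cup E'$, where $E'$ ranges over the family given by Lemma~\ref{lem:split}(b) with $h=0$.

A plan satisfies exactly one of the resulting final sets if it satisfies all the at-most constraints, and none otherwise. Hence the required number is the sum of the constant coefficients of $Z(E_0,m,0)$ over the final sets $E_0$. At depth $j<k$ the branching has at most $r^{2j}\le\gamma^j$ nodes, each with $k-j$ blocks. By \eqref{eq:call}, each depth contributes time $O^*(\Lambda\,\mathrm{e}^k\gamma^k)$.\qed
\end{proof}

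\section{Comparison of the DC and PB Algorithms}\label{sec:comparison}

We can now bound the time and memory of the DC algorithm and set them against those of PB.

\begin{theorem}\label{th:main}
Let $2\le r\le k$. Consider a WSP instance with arbitrary authorisations whose constraints are
\begin{itemize}
\item any number of regular constraints, with any scopes;
\item any number of at-most constraints with scopes of size at most $r$;
\item $m$ arbitrary user-independent constraints with scopes of size at most $r$.
\end{itemize}
Its valid plans can be counted, and one of them found if any exists,
\begin{enumerate}
\item[(a)] in time $O^*\bigl((\mathrm{e}\,r^2\sqrt{1+m/k}\,)^k\bigr)$ and polynomial space;
\item[(b)] for every fixed $h\ge2$, in time
\[
O^*\Bigl(2^{O(k)}\max\bigl\{r^2(1+m/k)^{1/(h+1)},\ k^{\tau_h}\bigr\}^k\Bigr),
\]
where $\tau_h<1$ is the constant of Theorem~\ref{th:clique}.
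\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Omega$ be the set of authorised plans that satisfy the regular constraints. To compute $Z(E,0,Q)$, contract each block of $F(E)$ to a single step. The plans respecting $F(E)$ correspond to the plans on these $k'=|F(E)|$ steps. Membership in $\Omega$ and the inequalities of $E$ are expressed by block tests, where a set of contracted steps is tested through the union of the corresponding blocks. In $Q$, each variable becomes either the constant $1$ or a variable for two contracted steps, and neither the degree nor the norm grows. Thus $Z(E,0,Q)$ has the form \eqref{eq:leaf}.

For (a), apply Lemmas~\ref{lem:linear} and~\ref{lem:tree} with $h=1$, $\Lambda=1$ and $\beta=3<\mu_1$. For (b), apply Lemmas~\ref{lem:higher} and~\ref{lem:tree} with $\Lambda=1$ and $\beta=(4h+2)k^{\tau_h}$.

To find a plan, take the steps in turn. For a step $s$, look for a user $u$ such that the count stays positive when $s$ is removed from all lists other than $A(u)$, and keep this change. This takes at most $kn$ further runs.\qed
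\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{th:main}, the following running times are achievable. Here $a\ge1$ and $\delta>0$ are arbitrary constants, and $\varepsilon>0$ depends only on them.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{llll}
\hline
Scope size $r$ & Number $m$ & Time & Space\\
\hline
$k^{o(1)}$ & $O(k^a)$ & $O^*(B_k^{(a-1)/2+o(1)})$ & polynomial\\
$k^{o(1)}$ & $O(k^{3.25})$ & $O^*(B_k^{0.751})$ & exponential\\
$k^{o(1)}$ & $O(k^{4.84})$ & $O^*(B_k^{0.961})$ & exponential\\
$\le k^{1/2-\delta}$ & $O(k^a)$ & $O^*(B_k^{1-\varepsilon})$ & exponential\\
\hline
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Recall that $B_k=k^{(1-o(1))k}$. The first row follows from part (a) of the theorem. The next two follow from part (b) with $h=2$ and $h=3$, since then $\mu_2\le k^{0.75+o(1)}$ and $\mu_3\le k^{0.96+o(1)}$, respectively. For the last row, choose $h\ge2$ with $(a-1)/(h+1)\le\delta$. Then $\mu_h=O(k^{1-\delta})$, and any positive $\varepsilon<\min\{\delta,1-\tau_h\}$ will do.\qed
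\end{proof}

The two algorithms differ in several other respects.
\begin{enumerate}
\item Both access $c_1,\dots,c_m$ only by testing patterns. However, PB finds one plan, whereas DC counts all valid plans. The other coefficients of $Z$ count the plans by the number of constraints $c_i$ that they violate, so DC also finds the minimum of this number subject to the remaining requirements.
\item For $h=1$, DC keeps the polynomial memory bound of PB. For $h\ge2$ it stores large hypergraphs, and we bound its memory only by its running time.
\item The gain is asymptotic, and we make no claim that DC is faster on the instance sizes tested in~\cite{KGG}. Those instances have $r=5$ and $m=O(k)$, so Theorem~\ref{th:main}(a) gives time $O^*(2^{O(k)})$ for them. For so few constraints, one could also guess the pattern on every scope and apply~\cite{CGY}. That approach costs $2^{\Theta(m)}$, and gains nothing once $m$ is much larger than $k\log k$.
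\end{enumerate}

\section{Constraints with Large Scopes}\label{sec:wide}

The factor $r^2$ confines Theorem~\ref{th:main} to scopes of fewer than about $\sqrt{k}$ steps. We now admit additional constraints with much larger scopes, provided that their total size is small. For this we change the computation at the leaves.

An instance of \emph{Ring CSP} has variables with finite domains, and \emph{factors}, each a function from the assignments of some of the variables to a commutative ring. Its \emph{partition function} is the sum, over all assignments, of the product of the factors. The \emph{width} of a factor is the sum of the logarithms of the domain sizes of its variables. The following result generalises the algorithms of~\cite{Ant,OAI}.

\begin{theorem}[Gaspers~{\cite[Theorem 27]{Gaspers}}]\label{th:ring}
If the widths of the factors are at most $H$ and sum to $L$, then the partition function can be computed with $2^{O(L/\sqrt{\log(2+L/H)})}$ operations, in addition to reading the input. A ring operation counts as one operation, and the bound does not depend on the ring.
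\end{theorem}

The exponent is increasing in $L$, so $L$ may be replaced by an upper bound.

\begin{theorem}\label{th:wide}
Let $\Delta\ge1$, and let $g$ be an integer with $2\le g\le k$. Add to an instance as in Theorem~\ref{th:main} any user-independent constraints whose scopes have size at most $k/g$ each and at most $\Delta k$ in total. Satisfiability of the resulting instance can be decided in time
\[
O^*\Bigl(\bigl(r^2\sqrt{1+m/k}\,\bigr)^k\cdot2^{O(k\log g+\Delta k\log k/\sqrt{\log g})}\Bigr).
\]
\end{theorem}
\begin{proof}
Call the added constraints \emph{wide}. We first replace the users by polynomially many labels, hashing modulo a prime as in~\cite{FKS}. Whenever more than $k$ users have the same authorisation list, keep only $k$ of them. This preserves satisfiability, because a plan has at most $k$ users and all constraints are user-independent. Number the remaining users by integers from $1$ to at most $k2^k\le4^k$.

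The product of the pairwise differences of at most $k$ such integers is less than $2^{k^3}$ in absolute value, so it has fewer than $k^3$ prime divisors. Hence the users of any plan are distinct modulo one of the first $k^3$ primes. We try each of these primes $q$; note that $q=k^{O(1)}$.

Take $\{1,\dots,q\}$ as the set of labels. For a label $i$ and a non-empty $X\subseteq S$, let $w_i(X)=1$ if $X$ is allowed as a block by every regular constraint and $X\subseteq A(u)$ for some remaining user $u\equiv i\pmod q$. Otherwise let $w_i(X)=0$. Let $\Omega$ be the set of maps $S\to\{1,\dots,q\}$ that pass these tests and whose patterns satisfy the wide constraints. Distinct labels lead to distinct users, so each map in $\Omega$ yields an authorised plan with the same pattern. Conversely, a valid plan yields a map in $\Omega$ with the same pattern for a suitable $q$. It therefore suffices to count the maps in $\Omega$ whose patterns satisfy the at-most constraints and $c_1,\dots,c_m$. The arguments of Section~\ref{sec:rec} concern only patterns, so they apply with labels in place of users. We use Lemma~\ref{lem:tree} with $h=1$.

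To compute $Z(E,0,Q)$, contract $F(E)$ and add the inequalities of $E$ to the block tests, as in the proof of Theorem~\ref{th:main}. No scope grows. With $f_i$ defined by \eqref{eq:weights}, we have to sum $z^{\alpha_0}\prod_if_i(\pi^{-1}(i))$ over the maps $\pi$ that satisfy the wide constraints. Apply Lemma~\ref{lem:boxes} with $b=\lceil k/g\rceil$. Since $g\log k=O(k\log g)$, it gives at most $(q+1)^g(2g+1)^k=2^{O(k\log g)}$ boxes. In each of them, every gap receives at most $k/g$ steps.

Apart from the multiplier $z^{\alpha_0}$, the sum over one box is the partition function of a Ring CSP. Its variables are the contracted steps, and the domain of $s$ is its class $\kappa(s)$. Each class $I$ gives the factor $\prod_{i\in I}f_i(\pi^{-1}(i))$, which depends only on the steps sent to $I$. Each wide constraint gives its indicator function as a factor. The factor of a singleton class has width $0$, however many steps it involves. So all widths are at most $H=(k/g)\log q$, and they sum to at most $L=(1+\Delta)k\log q$.

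We compute in the ring $(\mathbb{Z}/2^\nu\mathbb{Z})[z]/(z^{2K+1}-1)$, where $K=\|Q\|$ and $\nu$ is the least integer with $2^\nu>q^k$. Its operations take polynomial time. The sum over a box has exponents in $[-K,K]$ and coefficients in $[0,q^k]$, so it can be recovered from its image in this ring. As $L/H\ge g$, Theorem~\ref{th:ring} evaluates a box in time $O^*(2^{O(\Delta k\log k/\sqrt{\log g})})$. This also covers the time $O^*(2^H)$ for tabulating the factors. The theorem now follows from Lemma~\ref{lem:tree} with $\beta=1$ and $\Lambda=2^{O(k\log g+\Delta k\log k/\sqrt{\log g})}$.\qed
\end{proof}

\begin{corollary}\label{cor:wide}
Suppose that all constraints are user-independent, and that the scopes of the non-regular ones have size at most $\sigma$ each and $O(k)$ in total. If $\sigma=o(k)$, then satisfiability can be decided in time $O^*(B_k^{o(1)})$. If $\sigma\le k^{1-\delta}$ for a fixed $\delta>0$, then it can be decided in time $O^*(2^{O(k(\log k)^{2/3})})$.
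\end{corollary}
\begin{proof}
For large $k$, apply Theorem~\ref{th:wide} with $m=0$, $r=2$, constant $\Delta$ and $g=\lfloor\min\{k/\sigma,\,2^{(\log k)^{2/3}}\}\rfloor$. In the first case $g\to\infty$ and $\log g=o(\log k)$. In the second case $\log g=\Theta((\log k)^{2/3})$.\qed
\end{proof}

The condition $\sigma=o(k)$ cannot be weakened for algorithms that, like PB and DC, treat a general constraint as a black box.

\begin{proposition}\label{prop:lower}
A deterministic algorithm that decides satisfiability and accesses a user-independent constraint only by testing plans needs at least $B_\sigma$ tests on some instance with a single constraint on $\sigma$ steps.
\end{proposition}
\begin{proof}
Authorise all users for all steps, and let the constraint reject every plan. If the algorithm makes fewer than $B_\sigma$ tests, then some partition of the scope is never tested. The constraint that accepts only this partition gives the same answers, and its instance is satisfiable.\qed
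\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that enumerating all patterns can be avoided without any assumption on the form of the user-independent constraints, as long as the number and the scopes of the non-regular ones are limited. Quadratically many constraints on $k^{o(1)}$ steps each can be handled in essentially the square root of the PB time bound, still in polynomial space. With exponential space, the exponent drops below one for polynomially many constraints on at most $k^{1/2-\delta}$ steps each. It tends to zero for scopes of size $o(k)$ and of linear total size.

We have not improved the bound $O^*(B_k)$ for unrestricted user-independent constraints, and Proposition~\ref{prop:lower} shows that a deterministic black-box algorithm cannot do so. Two questions remain open. Is time $O^*(B_k^{o(1)})$ possible for arbitrarily many constraints of bounded scope size? Can the exponent be lowered for polynomially many constraints with scopes of size $k^{1-\delta}$, for every fixed $\delta>0$?

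\end{document}
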